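\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,booktabs,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{\mathrm{Up}}

\begin{document}

\title{A tail--linear bound on the monotone diameter of polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $H(d,n)$ for the largest number of edges needed to reach the optimal vertex by a monotone path in a $d$-dimensional polyhedron with at most $n$ facets.
This number is at least the maximum diameter $\Delta(d,n)$.
We establish a new recursive inequality for $H(d,n)$ and deduce that $H(d,n)\le(1-2^{-k})^{-2(d-3)}(n-d)^k$ for every real $k\ge1$.
This lowers the base of the exponential in the bound of Mizuno and Sukegawa for every $k>1$, extends their bound to monotone paths, and reaches the endpoint $k=1$.
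In particular, $H(d,n)\le4^{d-3}(n-d)$, so the monotone diameter is linear in $n$ in each fixed dimension.
We also give a randomized pivot rule for the simplex method whose expected number of pivots is linear in $n$ in each fixed dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

All polyhedra in this paper have a vertex, and logarithms are to base $2$.
The \emph{diameter} of a polyhedron $P$ is the largest distance between two vertices in the graph formed by its vertices and bounded edges.
An \emph{objective} for $P$ is a linear function $c$ which is bounded above on $P$ and is constant on no edge, bounded or unbounded.
On each nonempty face $F$, it attains its maximum at a single vertex $t(F)$, the \emph{top} of $F$.
A vertex of $F$ is the top if and only if no edge of $F$ leaves it in an increasing direction.
A path in the graph is \emph{monotone} if $c$ increases along each of its edges.

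We write $\Delta(d,n)$ for the largest diameter among $d$-dimensional polyhedra with $n$ facets.
The \emph{monotone diameter} $H(d,n)$ is the least number with the following property: for every $d$-dimensional polyhedron $P$ with at most $n$ facets and every objective, each vertex is joined to $t(P)$ by a monotone path with at most $H(d,n)$ edges.
Every vertex is the top for some objective, and hence
\[ \Delta(d,n)\le H(d,n). \]
Since the simplex method moves along monotone paths, $H(d,n)$ is the more direct measure of how fast it could possibly be.
The Hirsch bound $n-d$ fails for both quantities~\cite{KlWa67,To80,Sa12}, and no polynomial bound is known for either.
The quasi-polynomial bound on $\Delta(d,n)$ of Kalai and Kleitman~\cite{KaKl92} has been refined in~\cite{To14,Su19,LiGeYe26}.

Our subject is the \emph{tail}, where $n$ is large compared with $d$.
Following work of Gallagher and Kim~\cite{GaKi16}, Mizuno and Sukegawa obtained the next result from the Kalai--Kleitman inequality.
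\begin{thm}[Mizuno--Sukegawa bound~\cite{MiSu16}]\label{MiSu}
If $\alpha,k>1$ and
\[ \frac1\alpha+\frac1{2^{k-1}}\le1, \]
then $\Delta(d,n)\le\alpha^{d-3}(n-d)^k$ for $n\ge d\ge3$.
\end{thm}\noindent
Here $\alpha$ must tend to infinity as $k$ tends to $1$.
What is known near this endpoint depends on the kind of path.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] For unrestricted paths, $\Delta(d,n)\le2^{d-3}n$ by Larman~\cite{La70} and Labb\'e, Manneville, and Santos~\cite{LaMaSa17}; see also~\cite{Ba74,BeMe26}.
These proofs traverse edges in both directions and do not yield monotone paths.
\item[-] For monotone paths, Kalai~\cite{Ka92,Ka97} gave subexponential and quasi-polynomial bounds.
For fixed $d$, the monotone form of the Kalai--Kleitman argument in~\cite{Ka97} bounds $H(d,n)$ by $n$ times a power of $\log n$.
\end{itemize}
We know of no earlier bound on $H(d,n)$ which is linear in $n$ for any fixed $d\ge4$.

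We replace the Kalai--Kleitman inequality by a recursive inequality in which dimension $d$ occurs only once on the right-hand side.
It gives Theorem~\ref{MiSu} for monotone paths, under a weaker condition which admits $k=1$.
Two ingredients are borrowed: ordering the facets by their tops and discarding those already passed, from Kalai~\cite{Ka92b,Ka97}, and following a path of a relaxed polyhedron until it meets an omitted facet, from Kalai and Kleitman~\cite{KaKl92}.
We combine them through a doubling schedule of the kind familiar from online algorithms~\cite{ChKe06}.

\section{Main results}

Our main result is the following.

\begin{thm}\label{Main}
Let $k\ge1$ and $\alpha>1$ be real numbers such that
\[ \frac1\alpha+\frac1{2^{k-1}}\le1+\frac1{4^k}, \]
or equivalently, $\alpha\ge(1-2^{-k})^{-2}$.
Then, for $n\ge d\ge3$,
\[ \Delta(d,n)\le H(d,n)\le\alpha^{d-3}(n-d)^k. \]
\end{thm}
\begin{proof}
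See Section~\ref{sec:Proof}.
\end{proof}

\begin{cor}\label{Cor}
For $n\ge d\ge3$, we have
\begin{itemize}
\item[\rm a)] $H(d,n)\le4^{d-3}(n-d)$,
\item[\rm b)] $H(d,n)\le(n-d)^3$ if $n-d\ge(16/9)^{d-3}$,
\item[\rm c)] $H(d,n)\le(n-d)^{1+\epsilon}$ if $\epsilon>0$ and $n-d\ge4^{(d-3)/\epsilon}$.
\end{itemize}
\end{cor}
\begin{proof}
The choices $(\alpha,k)=(4,1)$ and $(16/9,2)$ give a) and b), and c) follows from a).
\end{proof}

The paths in Theorem~\ref{Main} are constructed with knowledge of the tops of faces.
At the price of a larger base, a linear bound can be attained without this knowledge.

\begin{thm}\label{Rule}
There is a randomized pivot rule with the following property.
For every simple $d$-dimensional polyhedron $P$ with $n$ facets, every objective, and every initial vertex, it follows a monotone path to $t(P)$ of expected length at most $265^{d-1}n$.
The rule uses only the increasing edges at the current vertex and its own history.
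\end{thm}
\begin{proof}
See Section~\ref{sec:Rule}.
\end{proof}

\section{Proof of Theorem~\ref{Main}}\label{sec:Proof}

Put $h(d,m)=H(d,d+m)$ for integers $m\ge0$.
This function is nondecreasing in $m$, and $h(d,0)=0$.
We shall prove
\[ \text{P($d$):}\quad h(d,m)\le\alpha^{d-3}m^k\ \text{ for all } m\ge0 \]
by induction on $d\ge3$.

When bounding the length of a monotone path in a $d$-dimensional polyhedron $P\subseteq\mathbb R^d$, we may assume \emph{general position}: $P$ is simple, $c$ has distinct values at the vertices, and $c$ is not a linear combination of fewer than $d$ facet normals.
Indeed, a small generic change of the right-hand sides makes $P$ simple and adds no facet.
As this change tends to zero, each new vertex tends to an old one, and every old vertex is such a limit.
Each new bounded edge tends to a vertex or to a parallel old edge.
Thus a monotone path to the new top yields a monotone path to the old top which is no longer.
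A small generic change of $c$ then gives the other two properties and preserves the direction of every edge.

The base of the induction is a theorem of Klee.

\begin{lem}[Klee~\cite{Kl65}; see also~\cite{KMSZ05}]\label{Klee}
Let $c$ be a linear function with distinct values at the vertices of a simple $3$-dimensional polytope.
Then each vertex is joined to the top by a monotone path which never returns to a facet it has left.
\end{lem}\noindent
Such a path starts on three facets and meets a new one at each step, so it has at most $n-3$ edges.
If $P$ is unbounded, we first cut off its unbounded edges by a generic hyperplane so that all new vertices are lower than all old ones.
A monotone path from an old vertex never meets the new facet, and the same count applies.
Hence $h(3,m)\le m\le m^k$, and P($3$) holds.

The inductive step rests on the next inequality.

\begin{lem}[Doubling inequality]\label{Doubling}
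Let $d\ge2$ and $m\ge1$, and put $m_i=\lfloor m/2^i\rfloor$ and $L=\lfloor\log m\rfloor$. Then
\[ h(d,m)\le\max_{0\le j\le L}\left\{h(d,m-m_{j+1}-1)+\sum_{i=j}^{L}h(d-1,m_i)\right\}. \]
\end{lem}
\begin{proof}
Let $P$ and $c$ be in general position.
The term with $j=L$ is at least $h(d,m-1)$, so we may assume that $P$ has exactly $d+m$ facets.
Define the \emph{rank} $r(F)$ of a facet $F$ to be the number of facets whose tops are strictly lower than $t(F)$.

Suppose that two facets have the same top $u$.
Since $P$ is simple, each edge at $u$ lies in one of them, and hence $u=t(P)$.
Consequently, each of the ranks $0,1,\dots,m-1$ belongs to exactly one facet, and the $d$ facets through $t(P)$ have rank $m$.
For a vertex $x$, let $r(x)$ be the largest rank of a facet through $x$.
As $x$ lies on at least two facets, $1\le r(x)\le m$.

\medskip\noindent
\emph{Claim 1. For every facet $F$, there is a monotone path from $t(F)$ to $t(P)$ of length at most $h(d,m-r(F))$.}

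\smallskip
Put $u=t(F)$.
Obtain $P'$ from $P$ by omitting the inequalities of the $r(F)$ facets whose tops are lower than $u$.
These inequalities are strict at $u$, so $u$ is a vertex of $P'$.
They are also strict at every $y\in P'$ with $c(y)\ge c(u)$.
Otherwise, the first point of the segment from $u$ to $y$ at which one of them is tight would lie in an omitted facet of $P$ and have value at least $c(u)$.
Therefore $c$ is bounded above on $P'$, and $P$ and $P'$ have the same top and the same monotone paths from $u$.
By general position, $c$ is an objective for $P'$.
Since $P'$ has at most $d+m-r(F)$ facets, the claim follows.

\medskip\noindent
\emph{Claim 2. Let $x$ be a vertex of a facet $F$, and let $R$ be an integer with $r(x)\le R\le m$.
Then there is a monotone path from $x$, of length at most $h(d-1,R)$, which ends at $t(F)$ or at a vertex $y$ with $r(y)>R$.}

\smallskip
If $R=m$, this holds because $F$ is a $(d-1)$-dimensional polyhedron with at most $(d-1)+m$ facets.
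Let $R<m$.
Besides $F$, exactly $R$ facets have rank at most $R$.
Let $Q\supseteq F$ be the polyhedron in the affine hull of $F$ defined by the inequalities of these $R$ facets and of the $d-1$ facets other than $F$ through $t(F)$.
It has dimension $d-1$ and at most $(d-1)+R$ facets.

Every inequality which is tight at $x$ or at $t(F)$ has been kept.
Hence both points are vertices of $Q$, and $t(F)$ maximizes $c$ on $Q$.
By general position, $c$ is an objective for $Q$.
So $Q$ has a monotone path from $x$ to $t(F)$ of length at most $h(d-1,R)$.

Follow this path from $x$.
As long as all omitted inequalities are strict, it runs along edges of $P$, and the vertices of $P$ on it are exactly its own vertices.
If they remain strict throughout, we arrive at $t(F)$.
Otherwise, stop at the first point $y$ where one of them becomes tight.
This point lies in $P$ and is the endpoint of the edge of $P$ being traversed.
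It belongs to an omitted facet, so $r(y)>R$.
This proves the claim.

\medskip
Say that a vertex $x$ has \emph{level} $i$ if $m_{i+1}<r(x)\le m_i$.
Since $m_0=m$ and $m_{L+1}=0$, each vertex has a unique level in $\{0,\dots,L\}$.
Starting from any vertex, repeat the following step.
At a vertex $x$ of level $i$, choose a facet $F$ through $x$ with $r(F)=r(x)$, and apply Claim~2 with $R=m_i$.
If the path ends at $t(F)$, stop.
Otherwise it ends at a vertex of level less than $i$, and we continue from there.

The levels strictly decrease, so we stop after a step of some level $j$, having used at most $\sum_{i=j}^Lh(d-1,m_i)$ edges.
We are then at the top of a facet of rank at least $m_{j+1}+1$.
By Claim~1, at most $h(d,m-m_{j+1}-1)$ further edges lead to $t(P)$.
\end{proof}

Now let $d\ge4$ and assume P($d-1$).
We prove P($d$) by induction on $m$, the case $m=0$ being trivial.
Let $m\ge1$ and $0\le j\le L$.
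By P($d-1$) and the inequality $1/\alpha\le(1-2^{-k})^2$,
\begin{align*}
\sum_{i=j}^Lh(d-1,m_i)
 &\le\alpha^{d-4}m^k\,\frac{2^{-jk}}{1-2^{-k}}\\
 &\le\alpha^{d-3}m^k\,2^{-j}\bigl(1-2^{-k}\bigr).
\end{align*}
Since $m_{j+1}+1>m/2^{j+1}$, the inductive hypothesis on $m$ gives
\begin{align*}
h(d,m-m_{j+1}-1)
 &\le\alpha^{d-3}m^k\bigl(1-2^{-j-1}\bigr)^k\\
 &\le\alpha^{d-3}m^k\Bigl[1-2^{-j}\bigl(1-2^{-k}\bigr)\Bigr].
\end{align*}
The last line is the convexity of $s\mapsto s^k$, applied to
\[ 1-2^{-j-1}=(1-2^{-j})\cdot1+2^{-j}\cdot\tfrac12. \]
The two estimates add up to $\alpha^{d-3}m^k$.
Lemma~\ref{Doubling} therefore yields P($d$), and Theorem~\ref{Main} is proved.

\section{Proof of Theorem~\ref{Rule}}\label{sec:Rule}

The rule is a relative of the random facet rules of Kalai~\cite{Ka92b} and of Matou\v{s}ek, Sharir, and Welzl~\cite{MaShWe96}.
As in~\cite{Ka92b}, a random choice among many facets substitutes for a facet of high rank.
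The difference is that recursive calls are interrupted on a doubling schedule.

A pivot \emph{enters} the unique facet of $P$ which contains the new vertex but not the old one.
For a face $F$ containing the current vertex, the procedure $\Up(F)$ repeats the following \emph{phase} as long as the current vertex has an increasing edge in $F$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] \emph{Stage $0$.} Pivot along an increasing edge of $F$, chosen in any fixed way.
Let $G$ be the facet entered, and begin stage $1$.
\item[-] \emph{Stage $i\ge1$.} Run $\Up(F\cap G)$.
Whenever this run enters a facet $G'$ for the first time in the present stage, toss a coin with success probability $2^{-i}$.
On success, \emph{interrupt} the run, replace $G$ by $G'$, and begin stage $i+1$ at the current vertex.
If the run terminates without interruption, the phase ends.
\end{itemize}
One pivot may cause coins to be tossed at several depths of the recursion.
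All coins are independent, and the outermost success takes effect.
Note that $F\cap G$ is always a facet of $F$, because $P$ is simple.
Our rule is $\Up(P)$.
Every pivot increases $c$, so the rule terminates at $t(P)$.

To allow for interruptions, we prove a stronger statement.
A \emph{stopping rule} may cut a run off at any moment, on the basis of its past and of additional independent coins.

\begin{lem}\label{Stopped}
Let $F$ have dimension $j\ge1$, and run $\Up(F)$ under any stopping rule.
Let $T$ be the number of pivots made, and $K$ the number of distinct facets entered.
Then $\E T\le265^{j-1}\E K$.
\end{lem}
\begin{proof}
For $j=1$ we have $T=K$.
Let $j\ge2$, and assume the lemma for $j-1$.
Let $A_i$ be the total number of stages with index $i$ begun by $\Up(F)$ itself.
We count a stage as begun as soon as the pivot or the successful toss preceding it has occurred.
Thus $A_1$ is the number of phases, and for $i\ge1$, $A_{i+1}$ is the number of interruptions of stages with index $i$.
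Put
\[ S=\sum_{i\ge1}2^i\,\E A_i. \]
This sum is finite, since monotone paths in $P$ have bounded length.

In a stage with index $i\ge1$, one coin is tossed for each distinct facet entered, up to the first success.
The expected number of these facets is therefore at most $2^i$.
Conditional on the history before the stage, its coins and the given stopping rule together form a stopping rule for $\Up(F\cap G)$.
By induction, the stage makes at most $265^{j-2}2^i$ pivots in expectation.
Hence
\begin{equation}\label{eq:T}
\E T\le\E A_1+265^{j-2}S.
\end{equation}

For an entered facet $G$, put $z(G)=c(t(F\cap G))$.
Consider a phase which starts at objective value $z_0$.
Every facet $G'$ entered in it satisfies $z(G')>z_0$.
Define the \emph{range} of the phase to be the interval $(z_0,z(G)]$, where $G$ is the facet of its last stage.
A completed phase ends at value $z(G)$, and only the final phase can be incomplete.
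So the ranges are pairwise disjoint.
Each of them contains $z(G)$ for an entered facet $G$, and thus
\begin{equation}\label{eq:A1}
A_1\le K.
\end{equation}

Now consider a stage with index $i\ge1$ in this phase.
Call a facet \emph{old} if $\Up(F)$ entered it before this stage, and \emph{new} otherwise.
We classify the toss made on entering $G'$ as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] \emph{Type I:} $G'$ is new, and at least $2^{i-4}$ new facets, including $G'$, have been entered in this stage.
\item[-] \emph{Type II:} $G'$ is old, and at least $2^{i-4}$ old facets $G''$ satisfy $z_0<z(G'')\le z(G')$.
\item[-] \emph{Type III:} neither of these holds.
\end{itemize}
Let $X_i$, $Y_i$, and $Z_i$ count the successful tosses of the three types, over all stages with index $i$.
Then $A_{i+1}=X_i+Y_i+Z_i$.

A facet is entered as a new facet in at most one stage, so
\[ \sum_{i\ge1}2^iX_i\le16K. \]

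Consider next a success of type II.
If it is the last interruption of its phase, then the range of that phase contains $z(G'')$ for at least $2^{i-4}$ entered facets $G''$.
Otherwise, the same phase has a stage with index $i+2$.
As the ranges are disjoint,
\[ \sum_{i\ge1}2^iY_i\le16K+\sum_{i\ge1}2^iA_{i+2}. \]

Finally, a stage has fewer than $2^{i-4}$ tosses of type III for new facets.
The same holds for old facets, as one sees by considering the one with the largest value of $z$ among them.
The type of a toss is determined before it is made.
Hence a stage ends by a success of type III with probability at most $2\cdot2^{i-4}\cdot2^{-i}=1/8$, and $\E Z_i\le\E A_i/8$.

Combining the three estimates, we obtain
\begin{align*}
S-2\,\E A_1&=2\sum_{i\ge1}2^i\,\E(X_i+Y_i+Z_i)\\
 &\le64\,\E K+\frac S2+\frac S4.
\end{align*}
With~\eqref{eq:A1}, this gives $S\le264\,\E K$.
Then~\eqref{eq:T} yields
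\[ \E T\le(1+264\cdot265^{j-2})\,\E K\le265^{j-1}\E K. \qedhere \]
\end{proof}\noindent
Theorem~\ref{Rule} follows by taking $F=P$, since $K\le n$.

\section{Comparison with Theorem~\ref{MiSu} and other tail bounds}\label{sec:Tail}

The table lists the smallest admissible $\alpha$, rounded to two decimals.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$k$ & $1$ & $1.1$ & $1.5$ & $2$ & $3$\\
\midrule
Theorem~\ref{MiSu}, for $\Delta(d,n)$ & none & $14.93$ & $3.41$ & $2.00$ & $1.33$\\
Theorem~\ref{Main}, for $H(d,n)$ & $4.00$ & $3.51$ & $2.39$ & $1.78$ & $1.31$\\
\bottomrule
\end{tabular}
\end{center}
The thresholds on $n-d$ obtained in~\cite{MiSu16} for the cubic and almost--linear bounds on $\Delta(d,n)$ are
\[ 2^{d-3}\qquad\text{and}\qquad\left[\frac{2^{\epsilon/2}}{2^{\epsilon/2}-1}\right]^{2(d-3)/\epsilon}. \]
Corollary~\ref{Cor} replaces the base $2$ in the first by $16/9$.
In the second, it replaces the bracket, which grows like $1/\epsilon$ as $\epsilon\to0$, by $2$.

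Theorem~\ref{Main} also improves the later bounds on $\Delta(d,n)$ in part of the tail.
Fix $\gamma>0$, let $n=\lceil2^{\gamma d}\rceil$, and let $d\to\infty$.
The binomial bounds in \cite[Theorem~6.4]{GaKi16}, \cite[Theorem~10]{LiGeYe26}, and \cite[Corollary~2.2]{BeMe26} all have the form $2^{(\varphi(\gamma)+o(1))d}n$, where
\[ \varphi(\gamma)=(1+\gamma)\log(1+\gamma)-\gamma\log\gamma=\min_{0<x<1}\bigl\{-\gamma\log x-\log(1-x)\bigr\}. \]
Writing $x=2^{1-k}$, Theorem~\ref{Main} gives the bound $2^{(\psi(\gamma)+o(1))d}n$, where
\[ \psi(\gamma)=\min_{0<x\le1}\bigl\{-\gamma\log x-2\log(1-x/2)\bigr\}. \]
Since $(1-x/2)^2>1-x$, we have $\psi(\gamma)<\varphi(\gamma)$ for every $\gamma>0$.
The choice $x=1/4$ shows that $\psi(\gamma)\le2\gamma+2\log(8/7)<1$ for $\gamma\le0.3$.
So for $0<\gamma\le0.3$, our bound is smaller by a factor exponential in $d$ than each of these binomial bounds and than Larman's bound $2^{d-3}n$.

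\section{Concluding remarks}

For unrestricted paths and very large $n$, Larman's bound remains stronger than ours.
In that range, the contribution of Theorem~\ref{Main} is that the paths are monotone.
We do not know whether the base $4$ in Corollary~\ref{Cor}~a) can be lowered to Larman's base $2$.
The exponent $k=1$, on the other hand, cannot be lowered.

\begin{obs}
For $n\ge d\ge3$,
\[ n-d\le H(d,n)\le4^{d-3}(n-d). \]
In particular, $H(d,n)=\Theta(n)$ for each fixed $d\ge3$.
\end{obs}\noindent
For the lower bound, take the product of $d-2$ half-lines and an unbounded polygon with $n-d+2$ edges.
It has $n$ facets, and its graph is a path of length $n-d$.

\begin{thebibliography}{99}

\bibitem{Ba74}
D. Barnette:
An upper bound for the diameter of a polytope.
\textit{Discrete Mathematics} 10 (1974) 9--13.
\bibitem{BeMe26}
B. Benedetti and G. Menara:
Diameter bounds for complexes that are close to flag or close to normal.
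arXiv preprint arXiv:2611.08071. (2026).
\bibitem{ChKe06}
M. Chrobak and C. Kenyon-Mathieu:
Competitiveness via doubling.
\textit{ACM SIGACT News} 37(4) (2006) 115--126.
\bibitem{GaKi16}
J.M. Gallagher and E.D. Kim:
Tail diameter upper bounds for polytopes and polyhedra.
arXiv preprint arXiv:1603.04052. (2016).
\bibitem{KMSZ05}
V. Kaibel, R. Mechtel, M. Sharir, and G.M. Ziegler:
The simplex algorithm in dimension three.
\textit{SIAM Journal on Computing} 34 (2005) 475--497.
\bibitem{Ka92}
G. Kalai:
Upper bounds for the diameter and height of graphs of convex polyhedra.
\textit{Discrete \& Computational Geometry} 8 (1992) 363--372.
\bibitem{Ka92b}
G. Kalai:
A subexponential randomized simplex algorithm.
\textit{Proceedings of the 24th ACM Symposium on Theory of Computing} (1992) 475--482.
\bibitem{Ka97}
G. Kalai:
Linear programming, the simplex algorithm and simple polytopes.
\textit{Mathematical Programming} 79 (1997) 217--233.
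\bibitem{KaKl92}
G. Kalai and D.J. Kleitman:
A quasi-polynomial bound for the diameter of graphs of polyhedra.
\textit{Bulletin of the American Mathematical Society} 26 (1992) 315--316.
\bibitem{Kl65}
V. Klee:
Paths on polyhedra: I.
\textit{Journal of the Society for Industrial and Applied Mathematics} 13 (1965) 946--956.
\bibitem{KlWa67}
V. Klee and D.W. Walkup:
The $d$-step conjecture for polyhedra of dimension $d<6$.
\textit{Acta Mathematica} 117 (1967) 53--78.
\bibitem{LaMaSa17}
J.-P. Labb\'e, T. Manneville, and F. Santos:
Hirsch polytopes with exponentially long combinatorial segments.
\textit{Mathematical Programming} 165 (2017) 663--688.
\bibitem{La70}
D.G. Larman:
Paths on polytopes.
\textit{Proceedings of the London Mathematical Society} 20 (1970) 161--178.
\bibitem{LiGeYe26}
T. Liu, D. Ge, and Y. Ye:
A curved-path refinement of the Kalai--Kleitman diameter bound.
arXiv preprint arXiv:2609.33434. (2026).
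\bibitem{MaShWe96}
J. Matou\v{s}ek, M. Sharir, and E. Welzl:
A subexponential bound for linear programming.
\textit{Algorithmica} 16 (1996) 498--516.
\bibitem{MiSu16}
S. Mizuno and N. Sukegawa:
A simple proof of tail--polynomial bounds on the diameter of polyhedra.
arXiv preprint arXiv:1604.04338. (2016).
\bibitem{Sa12}
F. Santos:
A counterexample to the Hirsch Conjecture.
\textit{Annals of Mathematics} 176 (2012) 383--412.
\bibitem{Su19}
N. Sukegawa:
An asymptotically improved upper bound on the diameter of polyhedra.
\textit{Discrete \& Computational Geometry} 62 (2019) 690--699.
\bibitem{To80}
M.J. Todd:
The monotonic bounded Hirsch conjecture is false for dimension at least 4.
\textit{Mathematics of Operations Research} 5 (1980) 599--601.
\bibitem{To14}
M.J. Todd:
An improved Kalai--Kleitman bound for the diameter of a polyhedron.
\textit{SIAM Journal on Discrete Mathematics} 28 (2014) 1944--1947.
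\end{thebibliography}
\end{document}
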